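\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,stmaryrd}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{imported}[theorem]{Imported Theorem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\rC}{\mathrm{C}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\Id}{\mathrm{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\fro}[1]{\lVert #1\rVert_{\mathrm F}}
\newcommand{\lra}[2]{\llbracket #1\rrbracket_{#2}}
\newcommand{\hA}{\widehat{A}}
\newcommand{\tA}{\widetilde{A}}
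\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\nnz}{nnz}

\title{Single-Pass Low-Rank Approximation\\ without Double Oversampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single-pass algorithm approximates a matrix $A$ from sketches $A\Omega$ and $\Psi^*A$ whose test matrices are chosen in advance.
To come within a factor $1+\eps$ of the best rank-$r$ error in the Frobenius norm, existing guarantees call for order $r/\eps^2$ test vectors.
With two passes, order $r/\eps$ is enough.

This paper closes the gap.
For every real matrix, the usual generalized Nystr\"om approximation with $\cO(r/\eps)$ Gaussian test vectors, truncated to rank $r$, attains the factor $1+\eps$ with constant probability.
A variant does the same with sparse test matrices.
When both dimensions are at least $3r/\eps^2$, this count is optimal, up to a constant, among all algorithms that use nonadaptive matrix--vector products.

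The paper also treats an arbitrary pair of independent oblivious subspace injections with constant injectivity and the \emph{same} subspace dimension $\cO(r/\eps)$.
With constant probability, a ridge-regularized formula then yields a rank-$2r$ approximation whose error is within a factor $1+\eps$ of the best rank-$r$ error in every Schatten $q$-norm with $1\le q\le2$.
At the level of error bounds, this solves a design problem posed by Cama\~no, Epperly, Meyer \& Tropp.
\end{abstract}

\section{Introduction}

Many matrices can be inspected only once.
They may arrive as a stream of updates, or they may be too large to keep after a simulation has produced them.
To approximate such a matrix $A\in\F^{n\times d}$, we draw test matrices $\Omega\in\F^{d\times k}$ and $\Psi\in\F^{n\times p}$ in advance, and we record
\begin{equation}\label{eq:sketches}
Y:=A\Omega,\qquad X:=\Psi^*A,\qquad Z:=\Psi^*A\Omega .
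\end{equation}
The standard reconstruction is the \emph{generalized Nystr\"om approximation} $YZ^\dagger X$ \cite{WLRT08,CW09,TYUC17,Nak20}.

The theory of this method oversamples twice.
The size $k$ of the first sketch must exceed the target rank $r$ by some factor, and then $p$ must exceed $k$ by the same factor.
The factor is large when we want high accuracy, and it is large when the test matrices have tensor structure.
In both cases, the theory charges far more for one pass than for two.
We show that the second charge can be avoided.

\paragraph{Analysis.}
We determine the number of nonadaptive matrix--vector products needed for relative-error approximation in the Frobenius norm.
For large matrices, the answer is $\Theta(r/\eps)$, and a standard algorithm attains it (Section~\ref{sec:intro-main}).

\paragraph{Algorithms.}
We give a regularized reconstruction that works for any two independent subspace injections.
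Neither test matrix has to be sized for the other one, and the regularization parameter is read off from the sketches (Section~\ref{sec:intro-osi}).

\subsection{Context: Two kinds of double oversampling}

Write $\tau_r(A):=\sum_{i>r}\sigma_i(A)^2$ for the squared Frobenius error of a best rank-$r$ approximation $\lra{A}{r}$.
For real Gaussian test matrices with $r+2\le k\le p-2$ and $k\le\rank A$, the analysis of Tropp et al.~\cite[Thm.~4.3]{TYUC17} gives
\begin{equation}\label{eq:classical}
\E\fro{A-YZ^\dagger X}^2
=\Big(1+\frac{k}{p-k-1}\Big)\,\E\fro{A-YY^\dagger A}^2
\le\Big(1+\frac{k}{p-k-1}\Big)\Big(1+\frac{r}{k-r-1}\Big)\tau_r(A).
\end{equation}
The matrix $YY^\dagger A$ is the two-pass randomized SVD (RSVD), for which $k\approx r/\eps$ delivers relative error $1+\eps$.
The first factor in \eqref{eq:classical} is exact, and it forces $p\approx r/\eps^2$.

The second kind of loss comes from structure.
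Cama\~no et al.~\cite{CEMT25} study test matrices that need $\gamma r$ columns to act injectively on an $r$-dimensional subspace.
Their constant-factor bound for $YZ^\dagger X$ requires $k\ge\gamma r$ and $p\ge\gamma^2r$.
For Khatri--Rao test matrices, $\gamma$ is exponential in the tensor order.
They point out that a truncated estimator allows $p=\cO(\gamma r)$ but is much less accurate in practice.
They ask for a method that has the advantages of both estimators \cite[Sec.~2.5]{CEMT25}.

\subsection{The optimal number of test vectors}\label{sec:intro-main}

Our main result removes the first kind of loss, even when the output must have rank $r$.

\begin{theorem}[Single-pass approximation; summary of Theorems~\ref{thm:gauss} and~\ref{thm:corrected}]\label{thm:main}
Let $A\in\R^{n\times d}$, let $r\ge1$, and let $\eps\in(0,1]$.
Each of the following methods returns a rank-$r$ matrix $B$ that satisfies
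\begin{equation}\label{eq:goal}
\fro{A-B}^2\le(1+\eps)\cdot\tau_r(A)
\quad\text{with probability at least } 3/4 .
\end{equation}
\begin{enumerate}
\item \textbf{Gaussian test matrices.}
Take $B=\lra{YZ^\dagger X}{r}$, where $\Omega$ and $\Psi$ are independent Gaussian test matrices with some $k=\cO(r/\eps)$ and with $p=2k$.
\item \textbf{Sparse test matrices.}
Take the corrected approximation (Definition~\ref{def:corrected}) with three independent SparseStack test matrices, each with some embedding dimension $\cO(r/\eps)$ and some row sparsity $\cO(\eps^{-1/2}\log(2r))$.
\end{enumerate}
\end{theorem}

The first method is already in common use \cite{TYUC17}.
With $p=2k$, the untruncated approximation has twice the mean-square error of the RSVD, by \eqref{eq:classical}.
Theorem~\ref{thm:main} shows that the truncated approximation does not pay this factor relative to $\tau_r(A)$.

Table~\ref{tab:compare} lists the earlier guarantees known to us.
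The three-sketch method of Boutsidis et al.~\cite{BWZ16} stores only $\cO((n+d)r/\eps)+\mathrm{poly}(r/\eps)$ numbers.
However, both sides of its core sketch have higher order in $1/\eps$, so it does not reduce the number of products.
Epperly \& Webber~\cite{EW26} give sharp bounds for the standard sketch-and-solve and low-rank approximation formulas.

\begin{table}[t]
\centering\small
\caption{\textbf{Relative-error approximation: Comparison.}
Number of products with $A$ and $A^*$ that suffices for error $(1+\eps)\tau_r(A)$.
The symbol $\cO$ is omitted from the third column, and $\gamma$ is the ratio of the embedding dimension to the subspace dimension of an injection with constant injectivity.}
\label{tab:compare}
\medskip
\begin{tabular}{@{}lcll@{}}\toprule
Method & Passes & Products & Output rank\\\midrule
RSVD \cite{Sar06,HMT11} & 2 & $r/\eps$ & $r$\\\midrule
Generalized Nystr\"om \cite{CW09,TYUC17} & 1 & $r/\eps^2$ & $\cO(r/\eps)$\\
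Generalized Nystr\"om, then truncation \cite{CKH25} & 1 & $r/\eps^3$ & $r$\\
Projection-cost-preserving sketch \cite{CEM15} & 1 & $r/\eps^2$ & $r$\\\midrule
Gaussian or SparseStack (Theorem~\ref{thm:main}) & 1 & $r/\eps$ & $r$\\
Any subspace injection (Theorem~\ref{thm:osi}) & 1 & $\gamma r/\eps$ & $2r$\\\bottomrule
\end{tabular}
\end{table}

No other choice of test matrices or reconstruction does better.
A \emph{nonadaptive algorithm with sketch size $k\ge1$} draws $(\Omega,\Psi)\in\R^{d\times k}\times\R^{n\times k}$ from a distribution that does not depend on $A$.
It may return any function $B$, possibly randomized, of $(\Omega,\Psi,A\Omega,\Psi^*A)$.

\begin{theorem}[Nonadaptive algorithms: Lower bounds]\label{thm:lower}
Consider a nonadaptive algorithm with sketch size $k$ for real $n\times d$ matrices.
Its output $B$ may have any rank.
\begin{enumerate}
\item \textbf{Frobenius norm.}
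Let $\eps\in(0,1]$, and assume that $\min\{n,d\}\ge3r/\eps^2$.
If \eqref{eq:goal} holds for every input, then $k>r/(600\eps)$.
\item \textbf{Spectral norm.}
Assume that $n\ge21k$.
For every choice of singular values, there is an input $A$ with these singular values for which, with probability at least $2/5$,
\[
\norm{A-B}_2^2\ \ge\ \frac1{22}\min\Big\{\sigma_1(A)^2,\ \frac{\tau_{2k+1}(A)}{2k+1}\Big\}.
\]
\end{enumerate}
\end{theorem}

The first statement is an exact-arithmetic counterpart of the streaming space bound of Clarkson \& Woodruff~\cite{CW09}.
The restriction to nonadaptive products matters, because Krylov methods with many passes have a better dependence on $\eps$ \cite{BCW22}.

\subsection{Single-pass approximation with subspace injections}\label{sec:intro-osi}

Next, we address the loss that comes from structure.
We use the framework of Cama\~no et al.

\begin{definition}[Oblivious subspace injection \cite{CEMT25}]
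A random matrix $\Omega\in\F^{d\times k}$ with $k\ge s$ is an \emph{$(s,\alpha)$-OSI}, where $\alpha\in(0,1]$, if it has two properties.
\begin{enumerate}
\item \textbf{Isotropy.} $\E[\Omega\Omega^*]=\Id$.
\item \textbf{Injectivity.} For each fixed subspace $\mathcal V\subseteq\F^d$ of dimension at most $s$, with probability at least $19/20$, we have $\norm{\Omega^*x}_2^2\ge\alpha\norm{x}_2^2$ for all $x\in\mathcal V$.
\end{enumerate}
\end{definition}

Here are three examples.
A \emph{Gaussian} test matrix has iid $\mathcal N(0,1/k)$ entries.
A \emph{SparseStack} with row sparsity $\zeta$ has $\zeta$ equal blocks of columns.
In each block, each row has one entry $\pm\zeta^{-1/2}$, and all positions and signs are independent and uniform.
The columns of a \emph{Khatri--Rao} test matrix are independent, and each is $k^{-1/2}$ times a Kronecker product of $t$ iid copies of an isotropic vector $\omega$.

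\begin{imported}[Examples of OSIs {\cite[Secs.~1.5 and 5.3]{CEMT25}, \cite{Tro25}}]\label{imp:osi}
Each of the following is an $(s,1/2)$-OSI for $s\ge2$:
a Gaussian test matrix with some $k=\cO(s)$;
a SparseStack with some $k=\cO(s)$ and $\zeta=\cO(\log s)$;
and a Khatri--Rao test matrix with some $k=\cO(h^ts)$, where $h:=\max_{\norm{a}_2=1}\E|\langle\omega,a\rangle|^4$.
\end{imported}

Our algorithm and its error bound involve the same statistic.
For $s\ge3$, define the \emph{noise floor} of a matrix $M$ by
\begin{equation}\label{eq:floor}
\nu_s(M):=\min_{0\le\ell\le s-3}\ \frac{\tau_\ell(M)}{s-\ell-2}.
\end{equation}

\begin{definition}[Ridge generalized Nystr\"om]\label{def:ridge}
Given the sketches \eqref{eq:sketches} and an integer $s\ge3$, set
\[
W:=\begin{bmatrix}Y\\Z\end{bmatrix},\qquad
\lambda:=5\,\nu_s(W),\qquad
\hA:=Y(Z^*Z+\lambda\Id)^\dagger Z^*X .
\]
\end{definition}

When $\lambda=0$, this is the standard approximation.
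When $p=k\le\min\{n,d\}$, we can compute $\hA$ and its SVD in factored form from the sketches with $\cO((n+d)k^2)$ operations.
The algorithm does not need to know $\alpha$.

\begin{theorem}[OSIs for single-pass approximation]\label{thm:osi}
Let $A\in\F^{n\times d}$.
Let $\Omega\in\F^{d\times k}$ and $\Psi\in\F^{n\times p}$ be independent $(s,\alpha)$-OSIs with $s\ge3$.
With probability at least $13/16$, the approximation $\hA$ from Definition~\ref{def:ridge} satisfies all of the following.
\begin{enumerate}
\item \textbf{Spectral norm.} $\norm{A-\hA}_2^2\le(320/\alpha^2)\cdot\nu_s(A)$.
\item \textbf{Relative error.} For every target rank $1\le r\le s/8$ and every $q\in[1,2]$,
\[
\norm{A-\lra{\hA}{2r}}_{S_q}^q\le\Big(1+\frac{\rC\,r}{\alpha^qs}\Big)\cdot\norm{A-\lra{A}{r}}_{S_q}^q .
\]
\item \textbf{Spectral decay.}
\[
\fro{A-\lra{\hA}{2s}}^2\le\frac{\rC}{\alpha^2}\cdot\min_{0\le\ell\le s-3}\ \frac{s}{s-\ell-2}\,\tau_\ell(A).
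\]
\end{enumerate}
\end{theorem}

Both test matrices have subspace dimension $s$, so $k=p=\gamma s$ is allowed.
At the same time, the third bound has the form of the Gaussian bound \eqref{eq:classical} for the standard estimator with $s$ and $2s$ columns.
It benefits from all the spectral decay up to index $s-3$, and it vanishes when $\rank A\le s-3$.
In this sense, Theorem~\ref{thm:osi} answers the question in \cite[Sec.~2.5]{CEMT25}.

For Khatri--Rao test matrices of order $t$, we obtain relative error $1+\eps$ at output rank $2r$ from $\cO(h^tr/\eps)$ Kronecker-structured products.
The analysis of the standard estimator in \cite{CEMT25} uses $\cO(h^{2t}r)$ products to reach a constant factor.
There is no conflict with the counterexamples of Townsend \& Wang~\cite{TW26}, where the subspace dimension equals the target rank.

Some ingredients have precedents.
A spectral error of order $(\eps\tau_r(A)/r)^{1/2}$ serves as an intermediate goal in work on psd matrices \cite{CW17,BCW20}, and the second of these papers reaches it by sampling rows and columns.
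Nakatsukasa~\cite{Nak20} regularizes $Z^\dagger$ at the level of the rounding error, for the sake of stability.
In statistics, it is known that shrinking singular values converts a spectral-norm error into a Frobenius-norm bound with leading constant one \cite{KLT11}.

\subsection{How the proofs work}

\paragraph{Ridge regression minimizes an error certificate.}
We prove that an OSI obeys a lower bound on \emph{every} matrix, of any rank, up to an additive noise floor.
Apply this fact to $A$ stacked on top of $X$.
The outcome is a computable bound on $A-LX$ that holds for all matrices $L$ at once.
Minimizing the bound over $L$ produces Definition~\ref{def:ridge}.

\paragraph{Truncation discards most of the noise.}
Informally, the second sketch adds error of energy $\tau_r(A)/p$ to each of $k$ directions, and a rank-$r$ output keeps only $r$ of them.
The difficulty is that the error also affects \emph{which} directions are kept.
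A perturbation with spectral norm $\delta$ can cost as much as order $r\delta\sigma_{r+1}$, which leads back to $r/\eps^2$ test vectors.
We show that this cost is confined to the singular directions whose singular values are comparable to $\sigma_{r+1}$.
If there are few of them, then the error is unusually small on their span.
If there are many, then $\sigma_{r+1}^2$ is small in comparison with $\tau_r(A)$.
These two effects balance at $r/\eps$.

\subsection{Outline}

Section~\ref{sec:ridge} establishes the spectral-norm bound for OSIs.
Section~\ref{sec:trunc} contains deterministic results on truncation and completes the proof of Theorem~\ref{thm:osi}.
Section~\ref{sec:rank-r} proves Theorem~\ref{thm:main}, and Section~\ref{sec:lower} proves Theorem~\ref{thm:lower}.

\subsection{Notation and terminology}

The field $\F$ is $\R$ or $\mathbb C$, except that Sections~\ref{sec:rank-r} and~\ref{sec:lower} are real.
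We write $\norm{\cdot}_2$, $\fro{\cdot}$, $\norm{\cdot}_*$, and $\norm{\cdot}_{S_q}$ for the spectral, Frobenius, nuclear, and Schatten $q$-norms.
The symbol $\preceq$ is the psd order, and $\dagger$ marks the pseudoinverse.
Singular values are listed in decreasing order and extended by zeros.
``Rank-$r$'' allows any rank up to $r$, and all projectors are orthogonal.
The letter $\rC$ stands for a universal constant whose value may vary.
We assume exact arithmetic.

\section{Ridge generalized Nystr\"om via OSIs}\label{sec:ridge}

This section proves the first part of Theorem~\ref{thm:osi}.
The argument never uses an upper bound on the dilation of a test matrix.

\subsection{Basic tool: Injections control matrices of any rank}

\begin{lemma}[Injectivity above the noise floor]\label{lem:floor}
Fix $M\in\F^{N\times d}$, draw an $(s,\alpha)$-OSI $\Omega\in\F^{d\times k}$ with $s\ge3$, and put $W:=M\Omega$.
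With probability at least $15/16$,
\[
\alpha MM^*\preceq WW^*+5\,\nu_s(W)\cdot\Id .
\]
\end{lemma}

Inequalities of this shape are familiar for ridge leverage sampling \cite{CMM17} and for two-sided embeddings \cite{CNW16}.
To derive one from injectivity alone, we show that any violation would be detected by a random $s$-dimensional subspace.

\begin{proof}
Put $H:=\alpha MM^*-WW^*$, and let $\mathcal B$ be the event that $\theta:=\lambda_{\max}(H)>5\nu_s(W)$.
Draw a standard normal matrix $\Gamma\in\F^{N\times s}$, independent of $\Omega$.

Condition on an outcome of $\Omega$ in $\mathcal B$, and let $\ell$ attain the minimum that defines $\nu_s(W)$.
List the magnitudes of the negative eigenvalues of $H$ as $\mu_1\ge\mu_2\ge\cdots$.
Since $-H\preceq WW^*$, we have $\mu_i\le\sigma_i(W)^2$.
The eigenvectors of $H$ are orthonormal, so
\[
\Gamma^*H\Gamma\succeq\theta\,gg^*-\sum\nolimits_i\mu_ih_ih_i^*,
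\]
where $g,h_1,h_2,\dots\in\F^s$ are independent standard normal vectors.

Using only the vectors $h_i$ with $i\le\ell$, select a subspace of dimension $s-\ell$ that is orthogonal to all of them.
Let $y$ be the projection of $g$ onto this subspace, scaled to unit length.
Then $|g^*y|^2$ is the squared norm of a standard normal vector in $\F^{s-\ell}$, so $\E|g^*y|^{-2}\le1/(s-\ell-2)$.
The vectors $h_i$ with $i>\ell$ are independent of $(g,y)$.
Therefore,
\[
\E_\Gamma\bigg[\frac{\sum_i\mu_i|h_i^*y|^2}{\theta\,|g^*y|^2}\bigg]
\le\frac{\tau_\ell(W)}{\theta\,(s-\ell-2)}=\frac{\nu_s(W)}{\theta}<\frac15 .
\]
By Markov's inequality, $y^*\Gamma^*H\Gamma y>0$ with conditional probability at least $4/5$.
In that case, the vector $x:=M^*\Gamma y$ satisfies $\norm{\Omega^*x}_2^2<\alpha\norm{x}_2^2$.

Thus, injectivity fails on $\range(M^*\Gamma)$ with probability at least $\frac45\Prob(\mathcal B)$.
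This subspace has dimension at most $s$ and is independent of $\Omega$, so the same probability is at most $1/20$.
We conclude that $\Prob(\mathcal B)\le1/16$.
\end{proof}

\subsection{The spectral-norm bound}

\begin{proof}[Proof of Theorem~\ref{thm:osi}, part 1]
Condition on $\Psi$, and apply Lemma~\ref{lem:floor} to the matrix $A$ stacked on top of $X$.
Its sketch is the matrix $W$ in Definition~\ref{def:ridge}.
With probability at least $15/16$,
\begin{equation}\label{eq:right}
\alpha\begin{bmatrix}A\\X\end{bmatrix}\begin{bmatrix}A\\X\end{bmatrix}^*
\preceq\begin{bmatrix}Y\\Z\end{bmatrix}\begin{bmatrix}Y\\Z\end{bmatrix}^*+\lambda\Id .
\end{equation}
Next, condition on $\Omega$, and apply the lemma to $Y^*$ with the test matrix $\Psi$.
The sketch is $Z^*$.
Since $Z$ is a submatrix of $W$, we have $\nu_s(Z^*)\le\nu_s(W)$.
With probability at least $15/16$,
\begin{equation}\label{eq:left}
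\alpha Y^*Y\preceq Z^*Z+\lambda\Id .
\end{equation}

Assume that both relations hold.
Multiply \eqref{eq:right} by $[\,\Id\ \ {-L}\,]$ on the left and by its adjoint on the right.
For every $L\in\F^{n\times p}$, even one that depends on the sketches,
\begin{equation}\label{eq:certificate}
\alpha(A-LX)(A-LX)^*\preceq(Y-LZ)(Y-LZ)^*+\lambda LL^*+\lambda\Id .
\end{equation}
Choose $L=YTZ^*$ with $T:=(Z^*Z+\lambda\Id)^\dagger$, so that $LX=\hA$.
If $\lambda>0$, then $Y-LZ=\lambda YT$, and the right-hand side of \eqref{eq:certificate} equals $\lambda(YTY^*+\Id)$.
By \eqref{eq:left},
\[
\norm{YTY^*}_2=\norm{T^{1/2}Y^*YT^{1/2}}_2\le1/\alpha .
\]
If $\lambda=0$, then \eqref{eq:left} gives $\ker Z\subseteq\ker Y$, so $Y=LZ$ and the right-hand side vanishes.
In either case,
\begin{equation}\label{eq:posteriori}
\norm{A-\hA}_2^2\le\frac{\lambda}{\alpha}\Big(1+\frac1\alpha\Big)\le\frac{2\lambda}{\alpha^2}.
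\end{equation}

It remains to bound $\lambda$.
Replacing $A$ by $\lra{A}{\ell}$ in the definition of $W$ produces a rank-$\ell$ matrix.
By isotropy and independence,
\[
\E\,\tau_\ell(W)\le\E\fro{(A-\lra{A}{\ell})\Omega}^2+\E\fro{\Psi^*(A-\lra{A}{\ell})\Omega}^2=2\tau_\ell(A).
\]
Hence $\E\lambda\le10\nu_s(A)$, and $\lambda\le160\nu_s(A)$ with probability at least $15/16$.
A union bound over the three events finishes the proof.
\end{proof}

\begin{remark}[Error estimation]
When $\alpha$ is known, the bound \eqref{eq:posteriori} can be evaluated from the sketches.
It is valid with probability at least $7/8$.
\end{remark}

\section{Truncating a perturbed matrix}\label{sec:trunc}

This section is deterministic.
We are given $\tA=A+E$ with $\norm{E}_2\le\delta$, and we ask how well a truncation of $\tA$ approximates $A$.
Abbreviate $\sigma_i:=\sigma_i(A)$ and $\tau_j:=\tau_j(A)$.
Let $u_1,\dots,u_n$ be a full orthonormal basis of left singular vectors of $A$.
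After padding with zeros, we may assume that each truncation rank is less than $\min\{n,d\}$.

\subsection{The cost of choosing the wrong subspace}\label{sec:trunc-basic}

Fix a rank $j$.
Let $P$ and $P_\star$ project onto $j$ leading left singular vectors of $\tA$ and $A$, respectively, so that $\lra{\tA}{j}=P\tA$.
Define
\[
D:=P-P_\star,\qquad\Delta:=-\tr(DAA^*),\qquad\mu:=\sigma_{j+1}^2 .
\]
Note that $\rank D\le2j$ and $\norm{D}_2\le1$.
We will use three relations:
\begin{align}
\fro{A-\lra{\tA}{j}}^2&\le\tau_j+\Delta+j\delta^2,\label{eq:t1}\\
\Delta&=\sum\nolimits_i|\sigma_i^2-\mu|\cdot\norm{Du_i}_2^2,\label{eq:t2}\\
\Delta&\le2\,|\tr(E^*DA)|+j\delta^2.\label{eq:t3}
\end{align}

The first holds because the error equals $\fro{(\Id-P)A}^2+\fro{PE}^2$.
For the second, observe that $u_i^*Du_i=-\norm{Du_i}_2^2$ when $i\le j$, while $u_i^*Du_i=\norm{Du_i}_2^2$ when $i>j$.
Since $\tr D=0$, we may replace $AA^*$ by $AA^*-\mu\Id$ in the definition of $\Delta$, and \eqref{eq:t2} follows.
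For the third, the choice of $P$ ensures that $\tr(D\tA\tA^*)\ge0$.
Expand this trace, and use $\tr(DEE^*)\le\fro{PE}^2\le j\delta^2$.

The identity \eqref{eq:t2} and the tactic of splitting the spectrum near $\mu$ come from the analysis of principal components; see Rei{\ss} \& Wahl~\cite{RW20}.

\begin{lemma}[Truncation: First-order bound]\label{lem:first}
For each $j\ge1$,
\[
\fro{A-\lra{\tA}{j}}^2\le\tau_j+11j\delta^2+8j\delta\sigma_{j+1}.
\]
\end{lemma}

\begin{proof}
By \eqref{eq:t2}, we have $\fro{DA}^2=\sum_i\sigma_i^2\norm{Du_i}_2^2\le\Delta+2j\mu$.
Since $DA$ has rank at most $2j$,
\[
|\tr(E^*DA)|\le\delta\sqrt{2j}\,\fro{DA}\le\delta\sqrt{2j\Delta}+2j\delta\sigma_{j+1}.
\]
Substitute into \eqref{eq:t3}, and use $2\delta\sqrt{2j\Delta}\le\Delta/2+4j\delta^2$.
This gives $\Delta\le10j\delta^2+8j\delta\sigma_{j+1}$.
Now apply \eqref{eq:t1}.
\end{proof}

\subsection{Truncation to rank $2r$}

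The term in Lemma~\ref{lem:first} that is linear in $\delta$ is too large for our purposes.
If we keep $r$ extra directions, their contribution pays for it.

\begin{proposition}[Truncation with slack]\label{prop:slack}
For each $r\ge1$ and each $q\in[1,2]$,
\[
\norm{A-\lra{\tA}{2r}}_{S_q}^q\le\sum\nolimits_{i>r}\sigma_i^q+86\,r\delta^q .
\]
\end{proposition}

\begin{proof}
Put $\sigma:=\sigma_{2r+1}$, and define $a_i:=\sigma_i(A-\lra{\tA}{2r})^2$ and $b_i:=\sigma_{2r+i}^2$.
Weyl's inequalities give $a_{i+4r}\le b_i\le a_i$.
Therefore, the function
\[
\xi(x):=\#\{i:a_i>x\}-\#\{i:b_i>x\},\qquad x>0,
\]
takes values in $[0,4r]$.
Its integral is $\sum_i(a_i-b_i)$.
By Lemma~\ref{lem:first}, the integral is at most $4rx_0$, where $x_0:=5.5\delta^2+4\delta\sigma$.
The derivative of $x^{q/2}$ is positive and nonincreasing, so
\[
\sum\nolimits_i\big(a_i^{q/2}-b_i^{q/2}\big)=\int_0^\infty\xi(x)\,\mathrm d\big(x^{q/2}\big)
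\le4rx_0^{q/2}\le22r\delta^q+16r(\delta\sigma)^{q/2}\le86r\delta^q+r\sigma^q .
\]
Finally, $\sum_ib_i^{q/2}+r\sigma^q\le\sum_{i>r}\sigma_i^q$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:osi}, parts 2 and 3]
Work on the event from part 1, and take $\tA=\hA$ and $\delta^2=320\nu_s(A)/\alpha^2$.

Let $1\le r\le s/8$, and put $S:=\sum_{i>r}\sigma_i^q$ and $\ell:=\lfloor s/2\rfloor$.
Both $s-\ell-2$ and $\ell+1-r$ are at least $s/4$.
Hence $\sigma_{\ell+1}^q\le4S/s$, while $\tau_\ell\le\sigma_{\ell+1}^{2-q}S$.
It follows that
\begin{equation}\label{eq:floor-bound}
\nu_s(A)^{q/2}\le\frac4s\sum\nolimits_{i>r}\sigma_i^q\qquad\text{whenever }s\ge8r.
\end{equation}
Thus $\delta^q\le\rC S/(\alpha^qs)$, and Proposition~\ref{prop:slack} gives part 2.
For part 3, use the proposition with $r=s$ and $q=2$, and note that $\tau_s\le s\,\nu_s(A)$.
\end{proof}

\subsection{Truncation to rank $r$}

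Without the extra directions, we need one more piece of information about the error.
Assume that $\sigma_{r+1}>0$, and define
\begin{equation}\label{eq:m}
m:=\#\{i:\sigma_i^2>\sigma_{r+1}^2/2\},\qquad\text{so that}\qquad r<m\le r+2\tau_r/\sigma_{r+1}^2 .
\end{equation}
Let $U_m$ and $V_m$ contain the $m$ leading left and right singular vectors of $A$.
These matrices depend only on $A$ and $r$.

\begin{proposition}[Truncation without slack]\label{prop:exact}
Let $\tA=\Pi A+N$, where $\Pi$ is a projector, and put $R:=(\Id-\Pi)A$.
Suppose that, for some $\delta\ge0$ and $s>0$,
\begin{equation}\label{eq:hyp}
\norm{R}_2+\norm{N}_2\le\delta
\qquad\text{and}\qquad
\norm{U_m^*NV_m}_2\le\delta\sqrt{m/s}.
\end{equation}
Then $\fro{A-\lra{\tA}{r}}^2\le\tau_r+\rC\,r\,(\delta^2+\tau_r/s)$.
\end{proposition}

\begin{proof}
The error $E=N-R$ has norm at most $\delta$.
Use the notation of Section~\ref{sec:trunc-basic} with $j=r$.

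\emph{Step 1: The error on the leading block.}
Put $\eta:=\norm{U_m^*EV_m}_2$, and note that $\eta\le\delta$.
We have $(\Id-\Pi)U_m=RV_m\operatorname{diag}(\sigma_1,\dots,\sigma_m)^{-1}$, which has norm at most $\delta\sqrt{2/\mu}$.
Since $U_m^*R=U_m^*(\Id-\Pi)R$,
\begin{equation}\label{eq:eta}
\eta\le\delta\sqrt{m/s}+\delta^2\sqrt{2/\mu}.
\end{equation}

\emph{Step 2: Directions that are separated from $\mu$.}
Let $K$ project onto the span of the vectors $u_i$ with $\mu/2<\sigma_i^2\le2\mu$, and put $K_\perp:=\Id-K$.
For every other index, both $\sigma_i^2$ and $\mu$ are at most $2|\sigma_i^2-\mu|$.
By \eqref{eq:t2},
\begin{equation}\label{eq:separated}
\fro{DK_\perp A}^2\le2\Delta\qquad\text{and}\qquad\fro{DK_\perp}^2\le2\Delta/\mu .
\end{equation}
Decompose $DA=DK_\perp A+K_\perp DKA+KDKA$, and note that $\norm{KA}_2\le\sqrt{2\mu}$.
The first two terms have rank at most $2r$, and their Frobenius norms are at most $\sqrt{2\Delta}$ and $2\sqrt\Delta$.
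The third term has its column space in $\range(U_m)$ and its row space in $\range(V_m)$.
Consequently,
\begin{equation}\label{eq:trace}
|\tr(E^*DA)|\le5\delta\sqrt{r\Delta}+\eta\sqrt{2\mu}\cdot\norm{KDK}_* .
\end{equation}

\emph{Step 3: Directions that are close to $\mu$.}
Write $K=K_1+K_2$, where $K_1$ involves the indices $i\le r$ and $K_2$ involves the indices $r<i\le m$.
Then $KDK=K_1DK_1+K_2DK+K_1DK_2$.
Each of the last two terms has nuclear norm at most $m-r$.
The first term is negative semidefinite.
Since $\tr D=0$, its nuclear norm is at most
\[
\sum\nolimits_{i\le r}\norm{Du_i}_2^2=\sum\nolimits_{i>r}\norm{Du_i}_2^2\le(m-r)+2\Delta/\mu,
\]
where we used \eqref{eq:separated}.
By \eqref{eq:m}, we find that $\norm{KDK}_*\le6\tau_r/\mu+2\Delta/\mu$.
We also have $\norm{KDK}_*\le2r$.
With $\rho:=\min\{r,\tau_r/\mu\}$, the two bounds combine to give
\[
\norm{KDK}_*\le6\rho+\min\{2r,2\Delta/\mu\}\le6\rho+2\sqrt{r\Delta/\mu}.
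\]

\emph{Step 4: Conclusion.}
Insert the last display into \eqref{eq:trace}, and use $\eta\le\delta$ on the term that contains $\Delta$.
Then \eqref{eq:t3} becomes
\[
\Delta\le16\delta\sqrt{r\Delta}+18\rho\eta\sqrt\mu+r\delta^2,
\qquad\text{whence}\qquad
\Delta\le258\,r\delta^2+36\rho\eta\sqrt\mu .
\]
Since $\rho^2\mu\le r\tau_r$ and $\rho\le r$, the bound \eqref{eq:m} yields $\rho^2\mu m\le3r^2\tau_r$.
Thus, \eqref{eq:eta} implies
\[
\rho\eta\sqrt\mu\le\sqrt3\,r\delta\sqrt{\tau_r/s}+\sqrt2\,r\delta^2\le3r\,(\delta^2+\tau_r/s).
\]
An application of \eqref{eq:t1} completes the argument.
\end{proof}

\section{Rank-$r$ approximation from $\cO(r/\eps)$ test vectors}\label{sec:rank-r}

We verify the hypothesis \eqref{eq:hyp} for two algorithms.
In each case, $\delta^2$ is a multiple of $\tau_r/s$.
If $\tau_r=0$, the first condition in \eqref{eq:hyp} already gives $\tA=A$.
We may therefore assume that $\sigma_{r+1}>0$ when we check the second condition.

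\subsection{The standard approximation with a Gaussian test matrix}

\begin{imported}[Gaussian matrices {\cite[Props.~10.1 and 10.2]{HMT11}}]\label{imp:gauss}
Let $G\in\R^{p\times k}$ be standard normal.
For fixed matrices $S$ and $T$,
\[
\E\norm{SGT}_2\le\norm{S}_2\fro{T}+\fro{S}\norm{T}_2 .
\]
If $k\ge2$ and $p\ge k+2$, then $\E\norm{G^\dagger}_2\le\mathrm e\sqrt p/(p-k)$ and $\E\fro{G^\dagger}^2=k/(p-k-1)$.
\end{imported}

The last identity also holds for $k=1$, where it is the inverse moment of a $\chi^2$ variable.

\begin{theorem}[Truncating the generalized Nystr\"om approximation]\label{thm:gauss}
Let $A\in\R^{n\times d}$, and let $s\ge8r$.
Draw an $(s,\alpha)$-OSI $\Omega\in\R^{d\times k}$ and an independent Gaussian test matrix $\Psi\in\R^{n\times p}$ with $p\ge2k$.
With probability at least $3/4$,
\[
\fro{A-\lra{YZ^\dagger X}{r}}^2\le\Big(1+\frac{\rC\,r}{\alpha s}\Big)\cdot\tau_r(A).
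\]
\end{theorem}

\begin{proof}
Let $Q$ be an orthonormal basis for $\range(Y)$, and put $\Pi:=QQ^*$ and $R:=(\Id-\Pi)A$.
Apply Lemma~\ref{lem:floor} to $A$, and multiply by $\Id-\Pi$ on both sides.
With probability at least $15/16$, we get $\alpha\norm{R}_2^2\le5\nu_s(Y)$.
By isotropy and \eqref{eq:floor-bound}, we have $\E\nu_s(Y)\le\nu_s(A)\le4\tau_r/s$.
Therefore, with probability at least $7/8$,
\[
\norm{R}_2^2\le\delta_0^2:=\frac{320\,\tau_r}{\alpha s}
\qquad\text{and}\qquad
\fro{R}^2\le r\delta_0^2+\tau_r\le s\delta_0^2 .
\]
The second bound uses $\sigma_i(R)\le\sigma_i(A)$.
Condition on such an outcome of $\Omega$.

The approximation does not depend on the scale of $\Psi$, so take $\Psi$ standard normal.
The matrix $G_1:=\Psi^*Q$ has full column rank almost surely, and $Q^*Y$ has full row rank.
Hence
\[
YZ^\dagger X=QG_1^\dagger\Psi^*A=\Pi A+N,\qquad\text{where}\quad N:=QG_1^\dagger\Psi^*R .
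\]
The ranges of $Q$ and $R$ are orthogonal.
Thus $\Psi^*R$ is independent of $G_1$, and it has the distribution of $G_2R$ for a standard normal matrix $G_2$.
The matrix $G_1$ is standard normal with at most $k$ columns, and deleting columns cannot decrease the smallest singular value.
Imported Theorem~\ref{imp:gauss} gives $\E\norm{G_1^\dagger}_2\le4/\sqrt k$.

Apply the first part of the imported theorem to $G_2$.
Since $k\ge s$,
\[
\E\norm{N}_2\le\E\norm{G_1^\dagger}_2\cdot\big(\fro{R}+\sqrt k\,\norm{R}_2\big)\le8\delta_0 .
\]
Both $U_m^*QG_1^\dagger$ and $RV_m$ have rank at most $m$, so the same result gives
\[
\E\norm{U_m^*NV_m}_2\le2\sqrt m\cdot\E\norm{G_1^\dagger}_2\cdot\norm{R}_2\le8\delta_0\sqrt{m/s}.
\]
By Markov's inequality, \eqref{eq:hyp} holds with $\delta=129\delta_0$, except with conditional probability $1/8$.
Invoke Proposition~\ref{prop:exact}.
\end{proof}

To obtain the first part of Theorem~\ref{thm:main}, take $s=\lceil\rC r/\eps\rceil$, and let $\Omega$ be the Gaussian OSI from Imported Theorem~\ref{imp:osi}.

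\subsection{Structured test matrices on both sides}

The last proof relies on the rotational invariance of $\Psi$.
For structured test matrices, we start from the ridge approximation and correct it with one more sketch, collected during the same pass.

\begin{definition}[Corrected approximation]\label{def:corrected}
In addition to \eqref{eq:sketches}, record $\Phi^*A$ for a third test matrix $\Phi$.
Put $A_0:=\lra{\hA}{s}$, where $\hA$ comes from Definition~\ref{def:ridge}, and let $\Pi$ project onto $\range(A_0)$.
Return $\lra{\tA}{r}$, where
\[
\tA:=A_0+\Pi\Phi\,(\Phi^*A-\Phi^*A_0).
\]
\end{definition}

The third test matrix must satisfy a two-sided condition.
For each integer $j$ with $r\le j\le s$ and each orthonormal matrix $Q$ with at most $j$ columns, we require
\begin{equation}\label{eq:two-sided}
\E\norm{Q^*\Phi\Phi^*Q-\Id}_2^2\le j/s .
\end{equation}

\begin{theorem}[Corrected approximation: Error bound]\label{thm:corrected}
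Let $A\in\R^{n\times d}$, and let $s\ge8r$.
Suppose that $\Omega,\Psi,\Phi$ are independent, that $\Omega$ and $\Psi$ are $(s,\alpha)$-OSIs, and that $\Phi$ satisfies \eqref{eq:two-sided}.
With probability at least $3/4$,
\[
\fro{A-\lra{\tA}{r}}^2\le\Big(1+\frac{\rC\,r}{\alpha^2s}\Big)\cdot\tau_r(A).
\]
\end{theorem}

\begin{proof}
Condition on $(\Omega,\Psi)$ in the event of Theorem~\ref{thm:osi}, and put $F:=A-A_0$.
Weyl's inequality gives $\norm{F}_2\le2\norm{A-\hA}_2+\sigma_{s+1}$, and we have $\sigma_{s+1}^2\le2\tau_r/s$.
Combine these facts with \eqref{eq:floor-bound} and with Lemma~\ref{lem:first} for $j=s$.
For a suitable constant,
\[
\norm{F}_2^2\le\delta_0^2:=\frac{\rC\,\tau_r}{\alpha^2s}\qquad\text{and}\qquad\fro{F}^2\le s\delta_0^2 .
\]
Since $\Pi A_0=A_0$, we can write $\tA=\Pi A+N$ with $N:=\Pi(\Phi\Phi^*-\Id)F$.
The residual $R=(\Id-\Pi)A=(\Id-\Pi)F$ has norm at most $\delta_0$.

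By \eqref{eq:two-sided}, we have $\E\norm{\Phi^*Q}_2^2\le2$ for every orthonormal $Q$ with at most $s$ columns.
In particular, $\E\norm{\Phi^*\Pi}_2^2\le2$.
Group the left singular vectors of $F$ into consecutive blocks $Q_0,Q_1,\dots$ of size $s$, where the last block may be smaller.
Then
\[
\E\norm{\Phi^*F}_2^2\le\sum\nolimits_{i\ge0}\sigma_{is+1}(F)^2\cdot\E\norm{\Phi^*Q_i}_2^2
\le2\big(\norm{F}_2^2+\fro{F}^2/s\big)\le4\delta_0^2 .
\]
The Cauchy--Schwarz inequality now gives $\E\norm{N}_2\le(1+\sqrt8)\delta_0\le4\delta_0$.

If $2m\le s$, apply \eqref{eq:two-sided} with $j=2m$ to the span of the columns of $\Pi U_m$ and $FV_m$.
This yields $\E\norm{U_m^*NV_m}_2\le\delta_0\sqrt{2m/s}$.
If $2m>s$, then $\E\norm{U_m^*NV_m}_2\le\E\norm{N}_2\le4\delta_0\sqrt{2m/s}$.
By Markov's inequality, \eqref{eq:hyp} holds with $\delta=\rC\delta_0$, except with conditional probability $1/16$.
Invoke Proposition~\ref{prop:exact}.
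\end{proof}

For a SparseStack, the condition \eqref{eq:two-sided} follows from a moment bound of Heidary.

\begin{imported}[SparseStack: Moments {\cite[Prop.~2.2 and Sec.~7.1]{Hei26}}]\label{imp:heidary}
Let $\Phi\in\R^{n\times k}$ be a SparseStack with row sparsity $\zeta\le k/2$, and let $Q\in\R^{n\times j}$ be orthonormal.
For each integer $t\ge1$,
\[
\big(\E\tr\,(Q^*\Phi\Phi^*Q-\Id)^{2t}\big)^{1/(2t)}
\le\rC\,j^{1/(2t)}\bigg(\sqrt{\frac{j+t}{k}}+\frac{j+t}{k}+\frac t\zeta\bigg).
\]
\end{imported}

\begin{proof}[Proof of Theorem~\ref{thm:main}, part 2]
Take $s=\lceil\rC r/\eps\rceil$, and let $\Omega$ and $\Psi$ be the SparseStack OSIs from Imported Theorem~\ref{imp:osi}.
Their row sparsity is $\cO(\log s)$, which is within the stated bound.

For $\Phi$, use Imported Theorem~\ref{imp:heidary} with $t=\lceil\log(2j)\rceil$.
When $k\ge s\ge j$, the square root of the left-hand side of \eqref{eq:two-sided} is at most $\rC\big(\sqrt{j/k}+\log(2j)/\zeta\big)$.
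For $j\ge r$, we have $\log(2j)/\sqrt j\le\rC\log(2r)/\sqrt r$.
Hence \eqref{eq:two-sided} holds once $k\ge\rC s$ and $\zeta\ge\rC\sqrt{s/r}\,\log(2r)$.
The smallest such $\zeta$ is $\cO(\sqrt s)$, so we can choose $k=\cO(s)$ to be a multiple of $2\zeta$.
Apply Theorem~\ref{thm:corrected}.
\end{proof}

With these choices and $r/\eps\le\min\{n,d\}$, the whole computation takes
\[
\cO\big(\eps^{-1/2}\log(2r)\cdot\nnz(A)+(n+d)\,r^2/\eps^2\big)
\]
operations, provided that the low-rank matrices are kept in factored form.

\section{Lower bounds for nonadaptive algorithms}\label{sec:lower}

This section proves Theorem~\ref{thm:lower}.
As is usual for lower bounds on matrix--vector queries (e.g., \cite{SER18}), we use a rotationally invariant input.
Fix positive singular values $\sigma_1\ge\dots\ge\sigma_N$, and set
\[
A=U\Sigma V^*,\qquad w:=\frac{\tau_{2k+1}(A)}{2k+1},
\]
where $U\in\R^{n\times N}$ and $V\in\R^{d\times N}$ are independent, uniformly random orthonormal matrices.
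A lower bound on the failure probability for this random input implies the same bound for some fixed input.

There is nothing to prove when $w=0$, so assume that $N\ge2k+2$.
Condition on the randomness of the algorithm.
Enlarging $\range(\Omega)$ only gives the algorithm more information, so we may take $\Omega$ to have rank $k$.
Let $P$ project onto $\range(A\Omega)$, and let $\Pi$ project onto $\range(A\Omega)+\range(\Psi)$.

\subsection{What the sketches cannot see}

\begin{lemma}[Reflection]\label{lem:reflect}
For every matrix norm and every $x\ge0$, the output $B$ of the algorithm satisfies
\[
\Prob\{\norm{A-B}\ge x\}\ge\tfrac12\,\Prob\{\norm{(\Id-\Pi)A}\ge x\}.
\]
\end{lemma}

\begin{proof}
Condition on $V$ and on the restriction of $U$ to the subspace $\mathcal S:=\range(\Sigma V^*\Omega)$.
This information determines $P$ and $\Pi$.
The restriction of $U$ to $\mathcal S^\perp$ remains a uniformly random isometry into $\range(P)^\perp$.

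The reflection $2\Pi-\Id$ fixes $\range(P)$ pointwise, so $A':=(2\Pi-\Id)A$ has the same conditional distribution as $A$.
It also fixes $\range(\Psi)$, so $A$ and $A'$ have the same sketches and lead to the same output $B$.
Since $A-A'=2(\Id-\Pi)A$, at least one of $\norm{A-B}$ and $\norm{A'-B}$ is as large as $\norm{(\Id-\Pi)A}$.
\end{proof}

\begin{lemma}[Each singular vector is partly hidden]\label{lem:hidden}
Assume that $n\ge21k$.
For each $i\le N$, the $i$th column $u_i$ of $U$ satisfies
\[
\sigma_i^2\,\norm{(\Id-\Pi)u_i}_2^2\ge\tfrac1{22}\min\{\sigma_i^2,w\}
\quad\text{with probability at least }4/5 .
\]
\end{lemma}

\begin{proof}
The range of $V^*\Omega$ is a uniformly random $k$-dimensional subspace of $\R^N$.
We may represent it as the range of a standard normal matrix with rows $g_1^*,\dots,g_N^*$.
The Sherman--Morrison formula gives
\[
\norm{(\Id-P)u_i}_2^2=\frac1{1+\sigma_i^2\,g_i^*H^{-1}g_i},
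\qquad\text{where}\quad H:=\sum\nolimits_{j\ne i}\sigma_j^2\,g_jg_j^* .
\]

Deal the indices $j\ne i$, in increasing order, cyclically into $2k+1$ piles.
Because the weights $\sigma_j^2$ decrease, each pile has total weight at least $w$.
Draw one index from each pile, with probability proportional to its weight, and let $J$ be the set of chosen indices.
Then $H\succeq w\cdot\E_J\sum_{j\in J}g_jg_j^*$.
The trace of the inverse is decreasing and convex, so Imported Theorem~\ref{imp:gauss} yields
\[
\E\big[g_i^*H^{-1}g_i\big]=\E\tr H^{-1}\le\frac1w\cdot\frac{k}{(2k+1)-k-1}=\frac1w .
\]
Thus $\norm{(\Id-P)u_i}_2^2\ge(1+10\sigma_i^2/w)^{-1}$ with probability at least $9/10$.

Under the conditioning in Lemma~\ref{lem:reflect}, the vector $(\Id-P)u_i$ has a fixed length and a uniformly random direction in a space of dimension $n-k$.
The projector $\Pi-P$ has rank at most $k$.
On average, it captures at most a fraction $k/(n-k)\le1/20$ of the squared length.
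With probability at least $9/10$, it captures at most half.
On both events,
\[
\sigma_i^2\,\norm{(\Id-\Pi)u_i}_2^2\ge\tfrac12\big(\sigma_i^{-2}+10/w\big)^{-1}\ge\tfrac1{22}\min\{\sigma_i^2,w\}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

For part 2, note that $\norm{(\Id-\Pi)A}_2\ge\sigma_1\norm{(\Id-\Pi)u_1}_2$, and combine the two lemmas.

For part 1, suppose that $k\le r/(600\eps)$.
Put $L:=\lceil r/\eps^2\rceil$, so that $L\ge600k$ and $r+L\le\min\{n,d\}$.
Choose $r$ singular values equal to $1$ and $L$ singular values equal to $L^{-1/2}$.
Then $\tau_r(A)=1$ and $\tau_{2k+1}(A)\ge1/2$, so $\min\{1,w\}\ge1/(6k)$.

The expected number of indices $i\le r$ for which the bound in Lemma~\ref{lem:hidden} fails is at most $r/5$.
With probability at least $3/5$, the bound therefore holds for at least half of these indices.
Since $\Pi$ has rank at most $2k$, the indices $i>r$ contribute at least $1-2k/L$ to $\fro{(\Id-\Pi)A}^2$.
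On this event,
\[
\fro{(\Id-\Pi)A}^2\ge1-\frac{2k}{L}+\frac{r}{264k}\ge1-\frac{\eps}{300}+2\eps>1+\eps .
\]
By Lemma~\ref{lem:reflect}, the error exceeds $(1+\eps)\tau_r(A)$ with probability at least $3/10$.
This contradicts \eqref{eq:goal}.\qed

\section{Conclusion}

For relative-error approximation of a large matrix in the Frobenius norm, one pass requires $\Theta(r/\eps)$ matrix--vector products.
This is the same order that the RSVD uses in two passes.
Gaussian and sparse test matrices reach this rate at output rank $r$.
Any two independent OSIs with constant injectivity reach it at output rank $2r$, after paying their oversampling factor once.

Two questions remain.
Our rank-$r$ results assume more than injectivity for one of the test matrices, and we do not know whether this assumption can be removed.
Also, we have not tuned the constants or run experiments, so the best practical choice of the ridge parameter is still to be determined.

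\end{document}
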